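# Classification of Recursively Computable Monotone Matrix Means and Applications to the Mean Diffusion Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some means of symmetric positive definite (SPD) matrices can be updated from a small summary of the data, while others seem to need the whole sample. We determine which is which among *monotone means*. These are means, defined for all matrix sizes, that are permutation invariant, order preserving, compatible with direct sums, and equivariant under scalings and orthogonal changes of basis. Our recursions are deterministic, and store either a fixed number of continuously varying reals or $O(\log k)$ bits after $k$ inputs. There are three main results. (i) A monotone mean can be followed by such a recursion with vanishing worst-case error, on bounded data of some size $n\ge2$, if and only if it is asymptotically a Kubo–Ando mean of the arithmetic and harmonic means. (ii) If the mean depends only on the empirical distribution, this formula is exact. Among such means, the symmetrized Kullback–Leibler (KL) mean is the only recursive one that commutes with inversion. (iii) Every recursive monotone mean that commutes with inversion converges almost surely to the population symmetrized KL mean, for iid data with $X$ and $X^{-1}$ integrable.

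## 1 Introduction

Averaging SPD matrices is a basic step in the segmentation, clustering and interpolation of diffusion tensor images (DTI). The average is usually defined by minimizing a sum of squared distances or divergences, and each choice gives a different mean. Since the tensors often arrive one at a time, one wants to update the mean without revisiting them.

Cheng, Salehian and Vemuri [1] studied three such updates. The symmetrized KL mean of [2] is recovered exactly from running sums of the matrices and their inverses. The Log-Euclidean mean is recovered from a running sum of logarithms, but is neither $GL$ invariant nor order preserving. For the Karcher mean they used a geodesic update whose result depends on the order of the inputs. These examples raise the question of which means have a recursive form at all.

Much is known about particular means. The geodesic update is Sturm's inductive mean, which converges to the Karcher expectation on iid data [3]. Kubo and Ando [4] classified the monotone means of two matrices. Monotone means of many matrices include the geometric means of [5,6], the Karcher mean [7], the power means [8], and the large families of [9,10]. The order properties of the symmetrized KL mean were studied in [11]. Hansen [12] derived non-symmetric geometric means from updating rules. For scalars, Pasteczka [13] classified the means given by one continuous running sum and a counter, and, under extra conditions, those given by two sums. We know of no earlier classification of recursive matrix means.

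Among scalars, every power mean is recursive. We show that this abundance disappears already for $2\times2$ matrices. Let $A$ and $H$ be the arithmetic and harmonic means of the data. For the monotone means and deterministic recursions defined in Section 2.1, we prove the following.

(i) A mean can be tracked with bounded continuous memory, or with $O(\log k)$ bits, exactly when it is asymptotic to $A\,\sigma_N H$ for some Kubo–Ando means $\sigma_N$. The recursion itself need not have any symmetry. It need only work for one size $n\ge2$, on an arbitrarily small neighborhood of the identity.

(ii) A mean that depends only on the empirical distribution satisfies a dichotomy. Either it equals $A\,\sigma H$, and two stored matrices suffice, or every exact continuous recursion stores at least $(n(n+1)/2-1)k$ numbers after $k$ inputs. If the mean commutes with inversion, the first case holds only for the symmetrized KL mean.

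(iii) All recursive means that commute with inversion obey the same strong law of large numbers, provided $X$ and $X^{-1}$ are integrable.

Section 2 gives the definitions and builds up to the classification, which is Theorem 6. Section 3 proves the strong law, treats the means used in DTI, and examines the hypotheses. Section 4 concludes.

## 2 Methods

### 2.1 Means and Recursions

Let $P_n$ be the set of real $n\times n$ SPD matrices, with the Loewner order $\le$ and the operator norm. Put $d=n(n+1)/2$. A tuple $\mathbf X=(X_1,\dots,X_N)$ has empirical measure $\mu_{\mathbf X}$, and

$$A=\frac1N\sum_iX_i,\qquad H=\Big(\frac1N\sum_iX_i^{-1}\Big)^{-1}.$$

Operations on tuples act on each entry. An *$N$-variable mean* is a family of maps $M:P_n^N\to P_n$, one for each $n\ge1$, such that:

- **(M1)** $M$ is permutation invariant and $M(X,\dots,X)=X$.
- **(M2)** $M(c\,g\mathbf Xg^t)=c\,gM(\mathbf X)g^t$ for $c>0$ and orthogonal $g$.
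- **(M3)** $M(\mathbf X\oplus\mathbf Y)=M(\mathbf X)\oplus M(\mathbf Y)$.
- **(M4)** $M(\mathbf X)\le M(\mathbf Y)$ whenever $X_i\le Y_i$ for all $i$.

A *monotone mean* is a sequence $(M_N)_{N\ge1}$ of $N$-variable means. No relation between different $N$ is assumed. The mean is *repetition invariant* if $M_N(\mathbf X)$ depends only on $\mu_{\mathbf X}$ and not on $N$. It is *self-dual* if $M_N(\mathbf X^{-1})=M_N(\mathbf X)^{-1}$.

A *Kubo–Ando mean* is an operation

$$A\,\sigma H=A^{1/2}\varphi(A^{-1/2}HA^{-1/2})A^{1/2},$$

where $\varphi:(0,\infty)\to(0,\infty)$ is operator monotone and $\varphi(1)=1$. The choice $\varphi(x)=\sqrt x$ gives $A\#H$, which is the symmetrized KL mean of the data [1,2].

Fix $n\ge2$ and $\kappa>1$, and let $D=\{X\in P_n:\kappa^{-1}I\le X\le\kappa I\}$. A *recursion* on $D$ has a fixed initial state $s_0$ and deterministic rules

$$s_k=U_k(s_{k-1},X_k),\qquad \widehat M_k=O_k(s_k)\in P_n .$$

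The rules may depend on $k$ and need not be computable. The recursion is *exact* if $\widehat M_N=M_N$ on $D^N$ for all $N$. It *tracks* the mean if $\sup_{D^N}\|\widehat M_N-M_N\|\to0$. We consider three conditions on a mean.

- **(C1)** It has an exact recursion in which $s_k\in\mathbb R^{m_k}$ depends continuously on the inputs, and $m_k<(d-1)k$ for at least one $k$.
- **(C2)** It is tracked by a recursion in which $s_k\in\mathbb R^m$ depends continuously on the inputs, with $m$ fixed.
- **(C3)** It is tracked by a recursion in which $s_k$ takes at most $Ck^C$ values, for some constant $C\ge1$.

The proof has three main steps. Each condition makes the mean insensitive to some change in the data (Theorem 3). This forces its influence functions at scalar data to have the form $ax+b-c/x$ (Theorem 4). A rigidity argument then passes from scalars to matrices (Theorem 5).

### 2.2 A Hilbert Space Model and the Large-Sample Limit

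We use the following result of Pascoe and Tully-Doyle [14, Proposition 3.1, Theorem 3.4 and Lemma 4.1, arXiv numbering]. Let $F$ be an order preserving free function on tuples of positive definite Hermitian matrices of all sizes. Here *free* means that $F$ respects direct sums and similarities; for Hermitian tuples, polar decomposition reduces the latter to unitary equivalences. Then $F$ is real analytic, and for small $\mathbf Z$

$$F(I+\mathbf Z)=\sum_wc_wZ^w,$$

where $w$ runs over words in the letters $1,\dots,N$. Moreover, for each letter $i$, the matrix $(c_{u^*iv})_{u,v}$ is positive semidefinite, where $u^*$ is the reversal of $u$.

Our first theorem adapts the realization of [14] to symmetric homogeneous functions. Related Schur complement formulas appear in [15] and in the theory of composites [16].

**Theorem 1.** An $N$-variable mean $M$ satisfies $M(g\mathbf Xg^t)=gM(\mathbf X)g^t$ for all invertible $g$. There are a real Hilbert space $\mathcal H$, orthogonal projections $E_1,\dots,E_N$ with sum $1$, an orthogonal projection $\Gamma$, and a unit vector $e$ with $\Gamma e=0$, such that

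$$M(I+\mathbf Z)=I+\sum_{j\ge1}(-1)^{j-1}e^*\mathcal Z(\Gamma\mathcal Z)^{j-1}e,\qquad \mathcal Z=\sum_iE_i\otimes Z_i, \tag{1}$$

whenever $\max_i\|Z_i\|<1$. Here $\Gamma$ acts as $\Gamma\otimes I$, and $e^*(\cdot)e$ is compression to $e\otimes\mathbb R^n$. For all $\mathbf X$ and $\xi\in\mathbb R^n$,

$$\xi^tM(\mathbf X)\xi=\min\Big\{\big\langle w,\textstyle\sum_i(E_i\otimes X_i)w\big\rangle: w\in e\otimes\xi+\operatorname{ran}\Gamma\otimes\mathbb R^n\Big\}. \tag{2}$$

Finally, permutations $\tau$ act on $\mathcal H$ by orthogonal operators $R_\tau$ that fix $e$, commute with $\Gamma$, and satisfy $R_\tau E_iR_\tau^{-1}=E_{\tau(i)}$.

*Proof.* By (M2) and (M4), inequalities $c^{-1}X_i\le Y_i\le cX_i$ pass to the means. Hence $M$ is continuous.

Let $g$ be invertible with $\|g\|\le1$, and let $O$ be a $2n\times2n$ orthogonal matrix with upper left block $g$. The upper left block of $O(X_i\oplus\varepsilon I)O^t$ is $gX_ig^t+\varepsilon(I-gg^t)$. So for large $\lambda$,

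$$O(X_i\oplus\varepsilon I)O^t\le(gX_ig^t+2\varepsilon I)\oplus\lambda I .$$

Apply $M$, compare upper left blocks, and let $\varepsilon\to0$. This gives $gM(\mathbf X)g^t\le M(g\mathbf Xg^t)$. Scaling removes the bound on $\|g\|$, and the same inequality for $g^{-1}$ gives equality.

Identify complex $n\times n$ matrices with the real $2n\times2n$ matrices that commute with the standard complex structure. That structure is orthogonal, so (M2) extends $M$ to an order preserving free function of Hermitian matrices, and the quoted result applies. No nonzero noncommutative polynomial vanishes on real symmetric matrices of all sizes. Hence the $c_w$ are real and invariant under permutations of the letters.

Differentiate the invariance of $M$ along $g=I+\varepsilon V$, with $V$ symmetric. With $X_i=I+Z_i$ we get

$$\sum_{u,i,v}c_{uiv}Z^u(VX_i+X_iV)Z^v=VM+MV .$$

By the Leibniz rule, this also holds with both plus signs replaced by minus signs. Add the two identities and compare coefficients of $Z^uVZ^v$:

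$$\sum_ic_{uiv}=\begin{cases}1&\text{if }u,v\text{ are both empty},\\0&\text{if exactly one is empty},\\-c_{uv}&\text{otherwise.}\end{cases} \tag{3}$$

Choose vectors $h_{i,v}$ with dense span in a Hilbert space $\mathcal H_i$ such that $\langle h_{i,u},h_{i,v}\rangle=c_{u^*iv}$. Let $E_i$ project $\mathcal H=\bigoplus_i\mathcal H_i$ onto $\mathcal H_i$. Put $e_v=\sum_ih_{i,v}$ and $e=e_\emptyset$, and let $\Gamma$ project onto the closed span of $\{e_v:v\ne\emptyset\}$.

By (3), $\|e\|=1$ and $\Gamma e=0$. Also $\langle e_u,e_{iv}\rangle=-\langle e_u,E_ie_v\rangle$ for $u\ne\emptyset$, so $e_{iv}=-\Gamma E_ie_v$. Since $c_{iv}=\langle e,E_ie_v\rangle$, we obtain (1) for small $\mathbf Z$, and by analyticity whenever $\max\|Z_i\|<1$. The permutations act by $R_\tau h_{i,v}=h_{\tau(i),\tau(v)}$.

For (2), scale so that $\|\mathcal Z\|<1$, and put $w=(1+\Gamma\mathcal Z)^{-1}(e\otimes\xi)$. This vector is admissible and satisfies $\Gamma(1+\mathcal Z)w=0$, so it is the minimizer. The minimum is $\langle e\otimes\xi,(1+\mathcal Z)w\rangle$, which is the quadratic form of the series (1). ∎

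The next theorem replaces a sequence of means by a functional on distributions. All measures in the rest of Section 2 on which we evaluate a mean are finitely supported probability measures.

**Theorem 2.** Let $(M_N)$ be a monotone mean. Every infinite set of positive integers contains an infinite subset $\mathcal N$ for which there is an SPD-valued functional $L(\mu)$ with the following properties.

(a) Along $\mathcal N$, $M_N(\mathbf X)-L(\mu_{\mathbf X})\to0$. For each $\kappa'>1$, the convergence is uniform over all sizes and all data with $I/\kappa'\le X_i\le\kappa'I$.

(b) $L(\delta_X)=X$. For fixed weights, $L$ is $GL$ invariant, order preserving and compatible with direct sums as a function of the atoms.

(c) Fix $r<1$ and consider atoms with $\|X-I\|\le r$. The *influence function*

$$\psi_\mu(X)=\frac{d}{dt}\Big|_{t=0+}L\big((1-t)\mu+t\delta_X\big)$$

exists, is continuous in $X$, and is bounded by a constant $C_r$. Along $\mu_t=(1-t)\mu_0+t\mu_1$, $0\le t\le1$,

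$$\frac d{dt}L(\mu_t)=\int\psi_{\mu_t}\,d(\mu_1-\mu_0),\qquad\Big\|\frac{d^2}{dt^2}L(\mu_t)\Big\|\le C_r. \tag{4}$$

*Proof.* Let $\pi$ be a partition of $\{1,\dots,j\}$, and let $\pi(l)$ be the block containing $l$. Define

$$p_\pi(\mu)=\mathbb E\,[Z_{\pi(1)}\cdots Z_{\pi(j)}],$$

where the matrices $I+Z_b$, one for each block $b$, are independent with law $\mu$. For $N\ge j$, the $p_\pi(\mu_{\mathbf X})$ form a basis of the symmetric homogeneous noncommutative polynomials of degree $j$ in $X_1-I,\dots,X_N-I$. Indeed, they are triangular with respect to the basis of orbit sums of monomials. So the degree $j$ term in (1) for $M_N$ equals $\sum_\pi a_{N,\pi}p_\pi(\mu_{\mathbf X})$. Its norm is at most $r^j$.

By linear independence, there are finitely many measures $\mu^l$, with atoms in $\|X-I\|\le\frac12$, for which $a\mapsto\max_l\|\sum_\pi a_\pi p_\pi(\mu^l)\|$ is a norm. Rounding their weights to multiples of $1/N$ changes each $p_\pi(\mu^l)$ by $o(1)$. Hence the $a_{N,\pi}$ are bounded in $N$.

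Choose $\mathcal N$ by a diagonal argument so that $a_{N,\pi}\to a_\pi$ for all $j$ and $\pi$. Put $L_j=\sum_\pi a_\pi p_\pi$, summed over partitions of $\{1,\dots,j\}$. Then $\|L_j(\mu)\|\le r^j$. The sum $L=I+\sum_jL_j$ is therefore continuous in the weights, and (a) holds for $\|X_i-I\|\le r$. Approximating weights by multiples of $1/N$ shows that $L$ commutes with scalings. It thus extends to all measures, and (a) and (b) follow.

Along any segment of measures, $L_j$ is a polynomial of degree at most $j$ bounded by $r^j$. Markov's inequality for polynomials bounds its first two derivatives by $2j^2r^j$ and $4j^4r^j$. So we may differentiate twice term by term, with uniform convergence. The identity in (4) holds for each $L_j$, because the derivative of a polynomial is linear in the direction and $\mu_1-\mu_0=\int(\delta_X-\mu_t)\,d(\mu_1-\mu_0)(X)$. ∎

### 2.3 What a Recursion Must Forget

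Conditions (C1)–(C3) persist when $D$ shrinks, so we now assume $\kappa<2$. Then Theorem 2(c) applies on $D$. Let $D_1=\{X\in D:\det X=1\}$.

**Theorem 3.** Suppose a monotone mean satisfies (C1), (C2) or (C3), and let $L$ be any limit given by Theorem 2. Then there are distinct finitely supported probability measures $\alpha,\beta$ on $D_1$ such that

$$\int\psi_\mu\,d(\alpha-\beta)=0\quad\text{for every }\mu\text{ on }D. \tag{5}$$

*Proof.* Call two input strings of equal length *confused* if they give the same output after every common continuation. Strings that reach the same state are confused. For every large $k$, we first find confused strings of length $k$ over $D_1$. Their empirical measures $\alpha_k,\beta_k$ will have a bounded number of atoms, and every weak limit point $(\alpha,\beta)$ will have $\alpha\ne\beta$.

*Case (C1).* Suppose $m_{k_0}<(d-1)k_0$. Choose $k_0$ disjoint open $(d-1)$-dimensional balls in $D_1$. By the Borsuk–Ulam theorem, $s_{k_0}$ is not injective on their product. This gives confused strings $\mathbf X,\mathbf X'$ with different empirical measures. By exactness and (M1), a block $\mathbf X$ anywhere in the input can be replaced by $\mathbf X'$ without changing the mean. Take $\lfloor k/k_0\rfloor$ copies of $\mathbf X$, respectively $\mathbf X'$, and pad with copies of $I$.

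*Case (C2).* Put $Y(a)=\operatorname{diag}(e^a,e^{-a},1,\dots,1)$ and fix a small $\delta>0$. For $\theta$ in the unit sphere of $\mathbb R^{m+1}$, form the string with $\lfloor k/(m+1)\rfloor$ copies of $Y(\delta(3i+\theta_i))$ for each $i=1,\dots,m+1$, padded with copies of $I$. By Borsuk–Ulam, some $\theta$ and $-\theta$ give the same state. The intervals $[3i-1,3i+1]$ are disjoint, so the limiting measures are distinct.

*Case (C3).* We use a short form of Wang's potential argument for approximate counting [17]. Fix an integer $\ell>C$ and distinct letters $Y_0,\dots,Y_\ell\in D_1$. For a state $s$ reachable with these letters at time $t$, consider the strings that reach it. Let $a(s)\in\mathbb Z^\ell$ be the coordinatewise minimum of their counts of $Y_1,\dots,Y_\ell$. Let $b(s)$ be the largest number of letters other than $Y_0$ in any of them. For integer points $x\in[0,k/(4\ell)]^\ell$, put

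$$\phi_t(x)=\max\{b(s):a(s)\le x\},$$

the maximum being over states at time $t$. The string of $Y_0$'s shows that this set is nonempty.

Appending $Y_0$ gives $\phi_{t+1}(x)\ge\phi_t(x)$. If $x$ is not of the form $a(s)$ at time $t$, a maximizing state has $a_j(s)<x_j$ for some $j$. Appending $Y_j$ then gives $\phi_{t+1}(x)\ge\phi_t(x)+1$.

For large $k$ there are at least $(k/4\ell)^\ell\ge2Ck^C$ points $x$. So at each time $t<k$, at least half of them gain, and some $x$ has $\phi_k(x)\ge k/2$. Hence two strings reach the same state although some $Y_j$ occurs at least $k/(2\ell)$ times in one and at most $k/(4\ell)$ times in the other.

*Passage to the limit.* For $N\in\mathcal N$, let

$$\varepsilon_N=\frac1N+\sup_{\mathbf X\in D^N}\|\widehat M_N-L(\mu_{\mathbf X})\|,\qquad k=\lceil N\sqrt{\varepsilon_N}\,\rceil,\qquad t=k/N .$$

Then $k\to\infty$, $t\to0$ and $\varepsilon_N/t\to0$. Pass to a subsequence on which $(\alpha_k,\beta_k)\to(\alpha,\beta)$.

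Given $\mu$, append to both confused strings the same $N-k$ atoms of $\mu$, with each count within $1$ of the one prescribed by $\mu$. The two outputs agree, and $L$ is Lipschitz in the weights by (4). Hence

$$L((1-t)\mu+t\alpha_k)-L((1-t)\mu+t\beta_k)=O(\varepsilon_N).$$

Taylor's formula and (4) give $\int\psi_\mu\,d(\alpha_k-\beta_k)=O(\varepsilon_N/t+t)$. Since $\psi_\mu$ is continuous, (5) follows. ∎

A single relation of this kind is very restrictive, because it can be moved by the whole group $GL(n)$. The next theorem is false for $n=1$, as $f=\log$ shows.

**Theorem 4.** Let $n\ge2$, let $X_1,\dots,X_\ell\in P_n$ be pairwise non-proportional, and let $c_1,\dots,c_\ell$ be nonzero reals, with $\ell\ge1$. Suppose $f$ is operator monotone on $(0,\infty)$ and

$$\sum_jc_jf(gX_jg^t)=0 \tag{6}$$

for all $g$ near $I$. Then $f(x)=ax+b-c/x$ for some constants $a,b,c$.

*Proof.* By Löwner's integral representation [18, Chapter V], $f(x)=ax+b-c/x+f_0(x)$, where

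$$f_0(x)=\int_{(0,\infty)}\Big(\frac1{1+s}-\frac1{x+s}\Big)d\rho(s),\qquad\rho\ge0,\qquad\int\frac{d\rho(s)}{(1+s)^2}<\infty .$$

We show that $\rho=0$. By analyticity, (6) holds whenever $\det g>0$.

*Reduction to size two.* If $X$ and $X'$ are not proportional, then $X\xi$ and $X'\xi$ are not parallel for generic $\xi$. So after a generic congruence, the ratios $u_j=(X_j)_{12}/(X_j)_{22}$ are distinct. Write

$$X_j=\begin{pmatrix}Y_j&B_j\\B_j^t&C_j\end{pmatrix},\qquad Y_j=y_j\begin{pmatrix}u_j^2+v_j^2&u_j\\u_j&1\end{pmatrix},\qquad y_j,v_j>0 .$$

Take $g=\gamma\oplus\varepsilon I$, with $\gamma$ a $2\times2$ matrix of positive determinant. The upper left block of $(gX_jg^t+s)^{-1}$ is

$$\Big(\gamma\big[Y_j-B_j(C_j+s\varepsilon^{-2})^{-1}B_j^t\big]\gamma^t+s\Big)^{-1}.$$

The square bracket lies between $Y_j-B_jC_j^{-1}B_j^t>0$ and $Y_j$, and tends to $Y_j$ as $\varepsilon\to0$. The corresponding block of the integrand of $f_0$ is therefore $O((1+s)^{-2})$, uniformly in $\varepsilon$. By dominated convergence, the upper left block of $f_0(gX_jg^t)$ tends to $f_0(\gamma Y_j\gamma^t)$.

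The upper left blocks of $gX_jg^t$ and of its inverse do not depend on $\varepsilon$. Thus $\sum_jc_jf_0(\gamma Y_j\gamma^t)$ is a polynomial in the entries of $\gamma$ and $\gamma^{-1}$. For $n=2$ this follows directly from (6).

*Isolating one singularity.* Fix $\omega>0$ and take $\gamma=\sqrt\omega\begin{pmatrix}1&z\\0&1\end{pmatrix}$. Then

$$W_j(z)=\gamma Y_j\gamma^t=\omega y_j\begin{pmatrix}(z+u_j)^2+v_j^2&z+u_j\\z+u_j&1\end{pmatrix},$$

and $\sum_jc_jf_0(W_j(z))$ is a polynomial in real $z$.

Now let $z$ be complex. The determinant of $W_j(z)$ is $r_j^2$, where $r_j=\omega y_jv_j$. So $W_j(z)$ has an eigenvalue in $(-\infty,0]$ exactly when its trace lies in $(-\infty,-2r_j]$. This happens exactly on the two rays

$$z\in-u_j\pm\mathrm i\,[1+v_j,\infty).$$

The rays are pairwise disjoint and their complement is connected. Since $f_0$ is holomorphic off $(-\infty,0]$, the polynomial identity extends to this complement.

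Put $z=-u_1+\mathrm i\eta$ and let $\eta\uparrow1+v_1$. The terms with $j\ne1$ stay bounded, so $f_0(W_1(z))$ stays bounded. The trace of $W_1(z)$ is real and decreases to $-2r_1$. Its eigenvalues are therefore eventually a conjugate pair $\lambda,\bar\lambda$ tending to $-r_1$. The off-diagonal entry of $f_0(W_1(z))$ is

$$\mathrm i\omega y_1\eta\,\frac{f_0(\lambda)-f_0(\bar\lambda)}{\lambda-\bar\lambda}=\mathrm i\omega y_1\eta\int\frac{d\rho(s)}{|\lambda+s|^2}.$$

By Fatou's lemma, $\int(s-r_1)^{-2}d\rho(s)<\infty$. As $\omega$ is arbitrary, $\rho([r-\varepsilon,r+\varepsilon])=O(\varepsilon^2)$ at every $r>0$. The distribution function of $\rho$ thus has derivative zero everywhere, and $\rho=0$. ∎

### 2.4 From Scalars to Matrices

Scalar values do not determine a matrix mean in general. For example, the Karcher mean and the mean of [5] agree on scalars but are different. Here, however, one identity in one scalar variable is enough.

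**Theorem 5.** Let $M$ be an $N$-variable mean, $N\ge2$, and put $A_t=(t+N-1)/N$. Suppose that

$$\frac{M(t,1,\dots,1)}{A_t}=\frac{M(1/t,1,\dots,1)}{A_{1/t}} \tag{7}$$

for all scalars $t$ near $1$. Then $M=A\,\sigma H$ in all sizes, for some Kubo–Ando mean $\sigma$.

*Proof.* We use Theorem 1, and put $p=1/N$ and $q=1-p$.

*Step 1: the fixed vectors.* Let $\mathcal K\subset\mathcal H$ be the space of vectors fixed by all $R_\tau$. The restriction $Q=\Gamma|_{\mathcal K}$ is a projection on $\mathcal K$, and $Qe=0$.

For $z\in\mathbb R^N$ and $h\in\mathcal K$, write $z\cdot h=\sum_iz_iE_ih$ and $\bar z=p\sum_iz_i$. By symmetry, $\langle E_ih,h'\rangle=p\langle h,h'\rangle$. So these vectors span an isometric copy $\mathcal S$ of $\mathbb R^N\otimes\mathcal K$, where $\mathbb R^N$ has the inner product $\overline{zz'}$. Each $E_i$ preserves $\mathcal S$.

The number $\langle E_ih,\Gamma E_jh'\rangle$ depends on $i,j$ only through whether $i=j$. Hence the compression of $\Gamma$ to $\mathcal S$ has the form

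$$z\cdot h\ \mapsto\ \bar z\,Qh+(z-\bar z)\cdot Th \tag{8}$$

for an operator $0\le T\le1$ on $\mathcal K$.

A vector $w\in\operatorname{ran}E_1$ fixed by the stabilizer of $1$ lies in $\mathcal S$, since $w=E_1\sum_iR_{(1\,i)}w$ and the sum belongs to $\mathcal K$. This applies to $w=E_1\Gamma E_1h$. By (8), $E_1\Gamma E_1h=E_1Bh$, where $B=pQ+qT$. With $t=1+s$, formula (1) gives $M(t,1,\dots,1)=1+ps\langle e,(1+sB)^{-1}e\rangle$, or

$$\frac{M(t,1,\dots,1)}{A_t}=1-\frac{ps^2}{1+ps}\langle e,B(1+sB)^{-1}e\rangle. \tag{9}$$

*Step 2: vanishing moments.* Replacing $t$ by $1/t$ changes the right side of (9) to

$$1-\frac{ps^2}{1+qs}\langle e,B(1+s(1-B))^{-1}e\rangle .$$

Put $G=B-\frac12$. We have

$$(1+qs)(1+s(1-B))-(1+ps)(1+sB)=s(2+s)(q-B),$$
$$(1+sB)(1+s(1-B))=(1+s/2)^2-s^2G^2 .$$

So (7) says that $\langle e,B(q-B)(1-\zeta^2G^2)^{-1}e\rangle=0$ for small $\zeta=s/(1+s/2)$. Therefore

$$\langle e,B(q-B)G^{2l}e\rangle=0\qquad(l\ge0). \tag{10}$$

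*Step 3: positivity.* Let $\Delta=q^2(T-T^2)\ge0$. Substituting $qT=B-pQ$ gives

$$\Delta=B(q-B)+p(QG+GQ). \tag{11}$$

Fix $l$ and put $\theta_a=\langle G^ae,QG^{2l+1-a}e\rangle$. By (10), (11) and $Qe=0$,

$$\sum_{a=0}^{2l}(-1)^a\langle G^ae,\Delta G^{2l-a}e\rangle=p\sum_{a=0}^{2l}(-1)^a(\theta_a+\theta_{a+1})=p(\theta_0+\theta_{2l+1})=0 .$$

If $\Delta G^ae=0$ for all $a<l$, only the term $\langle G^le,\Delta G^le\rangle$ remains on the left. Positivity then gives $\Delta G^le=0$. By induction, $\Delta$ vanishes on the closed span $\mathcal K_0$ of the vectors $G^le$.

On $\mathcal K_0$, equation (11) reads $QG=-GQ-p^{-1}B(q-B)$. Starting from $Qe=0$, a second induction shows that $Q$ preserves $\mathcal K_0$. So does $T=(B-pQ)/q$, and $T$ is a projection there. From now on we restrict $Q$ and $T$ to $\mathcal K_0$.

For $h\in\mathcal K_0$ and $\bar z=0$,

$$\|\Gamma(z\cdot h)\|^2=\overline{z^2}\,\langle h,Th\rangle=\|z\cdot Th\|^2 .$$

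By (8), $z\cdot Th$ is the projection of $\Gamma(z\cdot h)$ onto $\mathcal S$, so the two vectors are equal. Thus $\mathbb R^N\otimes\mathcal K_0$ contains $e$ and is invariant under $\Gamma$ and all $E_i$. It can replace $\mathcal H$ in (1), and hence in (2), with $\Gamma$ given by (8).

*Step 4: the formula.* In (2) we now minimize $p\sum_i\langle w_i,(1\otimes X_i)w_i\rangle$ over $w_i\in\mathcal K_0\otimes\mathbb R^n$. With $\bar w=p\sum_i w_i$, the constraints are

$$\bar w\in e\otimes\xi+\operatorname{ran}Q\otimes\mathbb R^n,\qquad(1-T)w_i=(1-T)\bar w .$$

For fixed $\bar w$, the components $Tw_i$ are free apart from their average. Their optimal values are $(T\otimes X_i^{-1}H)\bar w$. Hence

$$\xi^tM(\mathbf X)\xi=\min_{\bar w}\big\langle\bar w,\big((1-T)\otimes A+T\otimes H\big)\bar w\big\rangle .$$

By $GL$ invariance we may assume $A=I$, so that $0<H\le I$. Repeat the last computation in the proof of Theorem 1, with $Q$ and $T\otimes(H-I)$ in place of $\Gamma$ and $\mathcal Z$. It gives $M=\varphi(H)$, where

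$$\varphi(x)=1+\int_{[0,1]}\frac{x-1}{1+b(x-1)}\,d\nu(b)$$

and $\nu$ is the spectral measure of $TQT$ at $Te$. Each integrand is operator monotone on $(0,\infty)$, and $\varphi(1)=1$. Every $x\in(0,1]$ is the harmonic mean of $N$ scalars with arithmetic mean $1$. So $\varphi$ is positive on $(0,1]$, and hence on $(0,\infty)$. ∎

### 2.5 The Classification

**Theorem 6.** Let $(M_N)$ be a monotone mean, and fix $n\ge2$ and $\kappa>1$.

(a) Each of (C1), (C2) and (C3) implies that there are Kubo–Ando means $\sigma_N$ such that, for every $\kappa'>1$,

$$\sup\big\{\|M_N(\mathbf X)-A\,\sigma_NH\|:\ I/\kappa'\le X_i\le\kappa'I\big\}\to0. \tag{12}$$

The supremum is over all matrix sizes. Conversely, (12) implies (C2) and (C3).

(b) If the mean is repetition invariant, each of (C1), (C2) and (C3) is equivalent to the existence of one Kubo–Ando mean $\sigma$ with

$$M_N(\mathbf X)=A\,\sigma H\quad\text{for all }N\text{ and all sizes.}$$

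(c) If the mean is self-dual and satisfies one of the three conditions, one can take $\sigma_N=\#$ in (a), and $\sigma=\#$ in (b).

*Proof.* Assume one of the conditions, and shrink $D$ so that $\kappa<2$. Let $L$ be any limit from Theorem 2, and take $\alpha,\beta$ from Theorem 3.

Let $\mu$ be a measure on $(\kappa^{-1},\kappa)$, regarded in each size as a measure on multiples of $I$. Diagonalizing $X$ and using Theorem 2(b) gives

$$L((1-t)\mu+t\delta_X)=h_t(X),$$

where the scalar function $h_t$ does not depend on the size. Each $h_t$ is operator monotone, and $h_0$ is constant. By Theorem 2(c) and scaling, $f_\mu=\lim_{t\downarrow0}(h_t-h_0)/t$ exists on $(0,\infty)$. As a pointwise limit, it is operator monotone.

For $g$ near $I$, the measure $g^{-1}\mu g^{-t}$ is supported on $D$. Its influence function is $X\mapsto g^{-1}f_\mu(gXg^t)g^{-t}$. So (5) gives

$$\int f_\mu(gXg^t)\,d(\alpha-\beta)(X)=0 .$$

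Distinct points of $D_1$ are not proportional. By Theorem 4, $f_\mu(x)=a_\mu x+b_\mu-c_\mu/x$.

Suppose two measures on $(\kappa^{-1},\kappa)$ have the same integrals of $x$ and of $1/x$. By (4), $L$ is constant on the segment between them. The tuples

$$(t,1,\dots,1)/A_t\qquad\text{and}\qquad(1/t,1,\dots,1)/A_{1/t}$$

both have average $1$ and average reciprocal $A_tA_{1/t}$. Hence, for each $N\ge2$, the $N$-variable mean $\mathbf X\mapsto L(\mu_{\mathbf X})$ satisfies (7). By Theorem 5 it equals $A\,\sigma H$.

This $\sigma$ does not depend on $N$. Indeed, repeating scalar tuples shows that the functions $\varphi$ for $N$ and $NN'$ agree on $(0,1]$, and they are analytic.

We have shown that every subsequence of $(M_N)$ has a further subsequence along which (12) holds with a fixed $\sigma$. Let $\varepsilon_{N,j}(\sigma)$ be the supremum in (12) for $\kappa'=j$ and $\sigma_N=\sigma$. Then

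$$\inf_\sigma\sum_{j\ge2}2^{-j}\min\{1,\varepsilon_{N,j}(\sigma)\}\to0,$$

and near-minimizers $\sigma_N$ give (12).

If the mean is repetition invariant, choose $\mathcal N$ among the factorials. Repeating a given tuple shows that $M_N(\mathbf X)=L(\mu_{\mathbf X})=A\,\sigma H$.

If the mean is self-dual, so is every $L$. The pair $(x,1/x)$ then has $L=1$, while $A=a$ and $H=1/a$ with $a=(x+1/x)/2$. Hence $a\varphi(a^{-2})=1$ for all $a\ge1$, so $\varphi$ is the square root. All limits therefore equal $A\#H$, which proves (c).

For the converses, store $\sum_{i\le k}X_i$ and $\sum_{i\le k}X_i^{-1}$, and output $A\,\sigma_kH$. This uses $2d$ numbers and gives (C2). In case (b) it is exact, and $2d<(d-1)k$ for $k\ge4$ gives (C1).

For (C3), round the entries of $X_i$ and $X_i^{-1}$ to multiples of $2^{-\lceil\log_2i\rceil}$ before adding them. Each stored entry takes $O(k^2)$ values, and the two averages have error $O(k^{-1}\log k)$. They are thus positive definite for all large $k$; until then, output $I$. Kubo–Ando means are monotone and homogeneous, so the added error in the output is also $O(k^{-1}\log k)$, uniformly in $\sigma_k$. ∎

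## 3 Applications

### 3.1 The Limit of a Recursive Estimator

The classification determines what a self-dual recursive mean can estimate. The data need not be bounded.

**Theorem 7.** Let $(M_N)$ be a self-dual monotone mean that satisfies (C1), (C2) or (C3) for some $n\ge2$ and $\kappa>1$. Let $X,X_1,X_2,\dots$ be iid SPD matrices of any fixed size, with $\mathbb E\|X\|+\mathbb E\|X^{-1}\|<\infty$. Then, almost surely,

$$M_N(X_1,\dots,X_N)\to J:=(\mathbb EX)\,\#\,(\mathbb EX^{-1})^{-1}.$$

*Proof.* Let $\mathcal F$ be a finite Borel partition of the SPD cone, and put $X_{\mathcal F}=\mathbb E[X\mid\mathcal F]$. Form $\mathbf X'$ by replacing each sample with the average of the samples in its cell. This tuple is an average of permutations of $\mathbf X$. By (2), $M_N$ is concave, so $M_N(\mathbf X)\le M_N(\mathbf X')$.

By the classical strong law, the frequencies and averages of the cells of positive probability converge. In particular, the entries of $\mathbf X'$ eventually lie in a fixed compact set. Theorem 6(c) gives

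$$M_N(\mathbf X')\to(\mathbb EX)\#(\mathbb EX_{\mathcal F}^{-1})^{-1}.$$

Refine $\mathcal F$ along a sequence that generates the Borel sets, so that $X_{\mathcal F}\to X$ almost surely. Jensen's inequality gives $\mathbb EX_{\mathcal F}^{-1}\le\mathbb EX^{-1}$. Fatou's lemma, applied to quadratic forms, then gives $\mathbb EX_{\mathcal F}^{-1}\to\mathbb EX^{-1}$.

Thus almost surely, for each $\varepsilon>0$, we eventually have $M_N\le(1+\varepsilon)J$. Applying this to the inverses and using self-duality gives $M_N^{-1}\le(1+\varepsilon)J^{-1}$ eventually. ∎

### 3.2 Application to the Means Used in DTI

The symmetrized KL mean of the scalars $(t,1,1)$ is $\sqrt{t(t+2)/(2t+1)}$. Theorem 6 shows that the following monotone means fail all of (C1)–(C3), for every $n\ge2$ and $\kappa>1$.

- *The Karcher mean and the geometric means of [5,6].* They are self-dual and equal $t^{1/3}$ on all repetitions of $(t,1,1)$.
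- *The Stein center*, for which a recursive estimator was proposed in [19]. It is the mean of [9] generated by $2(x-1)/(x+1)$, and it is self-dual and repetition invariant. Its value on $(t,1,1)$ is less than $3$ for all $t$.
- *The power means [8] with exponent $0<|a|<1$.* They are repetition invariant, and every $A\,\sigma H$ satisfies (7) for all $t>0$. For $a>0$ and $N=3$, the two sides of (7) tend to $(1/3)^{1/a-1}$ and $(2/3)^{1/a-1}$ as $t\to\infty$. The case $a<0$ follows by inversion.

For diffusion tensors, $d=6$. A repetition invariant monotone mean of a region can therefore either be maintained exactly with $12$ numbers and the voxel count, or needs at least $5k$ continuous coordinates for $k$ voxels. In the first case the same sums also handle the removal of voxels and the merging of regions.

The bound $(d-1)k$ is sharp to within one number. The Karcher mean is determined by the unit-determinant rescalings of the data and the product of the determinants, which take $(d-1)k+1$ numbers.

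The lower bounds concern worst-case input streams. They are consistent with the convergence of the geodesic update on iid data [1,3].

### 3.3 Role of the Hypotheses

Each of the following has an exact recursion with bounded memory and is self-dual, but is not asymptotic to $A\#H$.

- The inductive mean, which lacks permutation invariance.
- The Log-Euclidean mean, which lacks (M4).
- The resolvent average $\big(\frac1N\sum_i(X_i+I)^{-1}\big)^{-1}-I$ of [20], which lacks scale equivariance.
- The Karcher mean, if the recursion is required only for $n=1$.

Without repetition invariance, (12) cannot be replaced by equality, even for exact recursions. With $S=\sum_iX_i$ and $N\ge2$, consider the symmetric function mean [21]

$$M_N=\frac1{N-1}\sum_i\big(X_i^{-1}+(S-X_i)^{-1}\big)^{-1}=\frac1{N-1}\Big(S-\sum_iX_iS^{-1}X_i\Big).$$

The first expression shows that it satisfies (M1)–(M4). The second shows that it can be computed from $S$ and $\sum_iX_i\otimes X_i$. As $t\to\infty$, the two sides of (7) tend to $0$ and $1-(N-1)^{-2}$. So for $N\ge3$ it is not of the form $A\,\sigma H$, although $M_N=A+O(1/N)$ on bounded data.

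## 4 Conclusion

We classified the monotone means that a deterministic recursion can track with bounded continuous memory or logarithmically many bits. They are, asymptotically, the Kubo–Ando means of the arithmetic and harmonic means, and exactly so under repetition invariance. The two running sums used in [1] therefore suffice for every such mean, and self-duality singles out the symmetrized KL mean.

Our proof needs the mean to be defined compatibly in all sizes, although the recursion is needed in only one. Whether the classification holds for means defined in a single size remains open, as does the best rate in (12) for exact recursions.
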